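# Adjustment to expensive computer models: minimax excess prediction error and the need for randomized designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical adjustment aims to predict a physical process as well as the best adjusted computer model, even when that model remains wrong. The theory of semi-parametric adjustment assumes that the error of emulating an expensive code is negligible. We remove this assumption. Up to logarithmic factors, we determine the minimax excess prediction error from $n$ physical observations and $N$ computer runs, for deterministic, one-stage randomized and sequential computer designs. The physical inputs are uniform on a cube and the errors are Gaussian. The code and the true process lie in Hölder balls of known orders $\alpha>0$ and $\beta\in[0,\alpha]$, and no relation between them is assumed. Calibration parameters are allowed. Although the code is noiseless, deterministic designs need polynomially more runs than randomized ones to reach the parametric rate. Without calibration parameters, and with $\alpha$ different from half the input dimension, we find the exact order of the budget needed for a mean excess error of order $1/n$. It is attained with a nearly unbiased surrogate.

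**Keywords:** Computer experiments; model discrepancy; prediction; minimax rate; randomized design; multilevel Monte Carlo

## 1. Introduction

Computer experiments are used to study systems on which physical measurements are scarce; see Santner et al. [1]. A simulator rarely agrees with the system it describes, so its output is corrected with physical data before it is used for prediction. Kennedy and O'Hagan [2] model the discrepancy non-parametrically. Regression corrections converge faster, but their classical theory requires the corrected model to be exact.

Wang and Tuo [3] ask for a method with the robustness of the first approach and the rate of the second. They leave the true process unspecified and aim at its best $L_2$ approximation by a linear combination of the computer model and a few basis functions. They justify this target by its mean square prediction error (MSPE), and they show that it can be estimated at the rate $n^{-1/2}$.

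An expensive code must be replaced by a surrogate. Wang and Tuo [3], following Tuo and Wu [4], assume that the surrogate error is negligible. The prediction theories of Tuo and Wu [5] and of Zhu and Xiong [6] treat the model as known. Damblin et al. [7] propose sequential computer designs for calibration. To our knowledge, it has not been determined how many runs are needed to match the MSPE of the best adjusted model under a general discrepancy, or how they should be chosen.

In this article we answer these questions for Hölder classes and uniformly distributed physical inputs. The difficulty is that, when the model is wrong, surrogate error enters the MSPE at first order, through its correlation with the discrepancy. Our main result gives matching upper and lower bounds, up to logarithmic factors, for every pair of budgets $(n,N)$ and three types of computer design. The lower bounds apply to all predictors. There are three consequences.

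* With a deterministic design, the budget that gives surrogate accuracy $n^{-1/2}$ never suffices for the parametric rate, whatever predictor is used.
* Randomization, traditionally regarded as irrelevant for deterministic codes [8], always lowers the exponent of the required budget. With calibration parameters a second stage can lower it again, and further stages gain at most logarithmic factors.
* Without calibration parameters, a projection predictor with a nearly unbiased surrogate attains the parametric rate in the mean, with the best possible budget exponent.

Section 2 formulates the problem and reviews related work. Section 3 describes the methods, and Section 4 states the results. Section 5 evaluates the rates in two examples, and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Backgrounds

Let $\Omega=[0,1]^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Omega)$. The physical observations are

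$$y_i^p=\zeta(x_i)+e_i,\qquad 1\le i\le n,\tag{1}$$

where the $x_i$ are uniform on $\Omega$, the $e_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

The computer model $y^s(x,\tau)$ is deterministic and may have a calibration parameter $\tau\in[0,1]^q$. The case $q=0$ is the setting of [3]. Given known functions $f_1,\dots,f_m$ and a constant $B\ge1$, the adjusted models are

$$g_u=\theta_0y^s(\cdot,\tau)+\sum_{l=1}^m\theta_lf_l,\qquad u=(\tau,\theta)\in U=[0,1]^q\times[-B,B]^{m+1}.$$

We judge a predictor $\hat\zeta$ by its *excess prediction error*

$$\mathcal E(\hat\zeta)=\|\hat\zeta-\zeta\|^2-\min_{u\in U}\|g_u-\zeta\|^2.\tag{2}$$

The benchmark uses the true code, whereas $\hat\zeta$ may use only the physical data, random numbers and $N$ runs. The predictor need not be of the form $g_u$, so $\mathcal E$ can be negative. The parametric rate for (2) is $1/n$.

We distinguish three types of computer design.

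* **Deterministic** (det). Each input is a function of the earlier computer outputs only. Grids and all fixed space-filling designs are of this type.
* **One-stage** (one). All inputs are chosen before any output is seen, possibly using random numbers and the physical data.
* **Sequential** (seq). Each input may depend on random numbers, the physical data and the earlier outputs.

### 2.1. Review of semi-parametric adjustment

For $q=0$, Wang and Tuo [3] build a surrogate $\hat y^s$, estimate $\zeta$ by kernel ridge regression, and project the estimate onto the span of $\hat y^s,f_1,\dots,f_m$. Their asymptotic normality theorems use their condition (C6),

$$\|\hat y^s-y^s\|_\infty=o_p(n^{-1/2}).\tag{3}$$

For a code of Hölder smoothness $\alpha$, interpolation on a grid gives (3) once $N/n^{d/(2\alpha)}\to\infty$.

### 2.2. Review of related minimax results

On a Hölder ball, randomization improves the rate of numerical integration but not the rate $N^{-\alpha/d}$ of function recovery; see Novak [9]. Multilevel sampling for integrals that depend on a parameter is developed by Heinrich and Sindambiwe [10]. Rhee and Glynn [11] use a multilevel construction to remove bias. Our designs build on these ideas.

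Rakhlin et al. [12] study criterion (2) when the comparison class is known, and show that misspecification can change the minimax rate. Our lower bounds, like theirs, give the truth and the comparison function the same sign pattern with different amplitudes. The new feature here is that the comparison class is unknown and must be explored by running the code.

To select $u$ we use a two-point version of $Q$-aggregation [13], which is related to Audibert's star algorithm [14]. We analyse it through an offset inequality in the sense of [15,16].

### 2.3. Comparison between surrogate error and prediction error

Take $d=1$, $q=m=0$ and $N\ge4$, and run the code at $0,1/(N-1),\dots,1$. For $\varepsilon=N^{-\alpha}$ and a small constant $c>0$, let

$$y^s(x)=c\{1+\varepsilon\sin^2(\pi(N-1)x)\cos2\pi x\},\qquad \zeta(x)=c\{1+\cos2\pi x\}.$$

Both functions lie in a fixed Hölder ball of order $\alpha$. Every computer output equals $c$, so ordinary kriging returns $\hat y^s\equiv c$, with error at most $c\varepsilon$.

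Any multiple of this surrogate has MSPE at least $c^2/2$. The unadjusted code has MSPE at most $c^2(1/2-\varepsilon/4)$. Hence $\mathcal E\ge c^2\varepsilon/4$. Condition (3) therefore allows a worst-case excess error almost as large as $n^{-1/2}$.

The cause is the cross term between the discrepancy and $\hat y^s-y^s$. That term has mean zero for every discrepancy if the surrogate is unbiased.

## 3. Randomized adjustment methods

The methods use the smoothness indices $\alpha$ of the code and $\beta\le\alpha$ of the true process, defined in Section 4. For $j\ge0$ put

$$M_j=2^{jd},\qquad\varepsilon_j=2^{-j\alpha}.$$

Divide $\Omega$ into $M_j$ equal cubes, called the cells of level $j$. Let $V_j$ be the space of functions that, on each cell, are polynomials of degree less than $\lceil\alpha\rceil$ in each variable. Let $P_j$ be the orthogonal projection onto $V_j$, with kernel $K_j$.

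Let $y_j^s$ be the piecewise tensor Lagrange interpolant of $y^s$, of the same degree, on the cubes of side $2^{-j}$ in $[0,1]^{d+q}$. A batch $I$ of physical observations gives the unbiased estimate

$$Z_j=|I|^{-1}\sum_{i\in I}K_j(\cdot,x_i)y_i^p\tag{4}$$

of $P_j\zeta$.

### 3.1. A nearly unbiased surrogate

Let $q=0$ and $N\ge2$, and define

$$\rho_N=\begin{cases}N^{-2\alpha/d},&\alpha>d/2,\\ N^{-1}\log^2N,&\alpha=d/2,\\ N^{-(\alpha+\beta)/(d-\alpha+\beta)},&\alpha<d/2.\end{cases}$$

Fix a small constant $c_*>0$. Let $j_0$ be the largest integer with $M_{j_0}\le c_*N$. Let $j_1$ be the smallest integer above $j_0$ with $2^{-j_1(\alpha+\beta)}\le\rho_N$.

For $j_0<j\le j_1$, draw $T_j=\lceil c_*N\pi_j\rceil$ independent uniform points $z_{jl}$, where the weights $\pi_j\propto\varepsilon_jM_j^{1/2}$ sum to one. Put $K'_{j_0+1}=K_{j_0+1}$, and $K'_j=K_j-K_{j-1}$ for larger $j$. The surrogate is

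$$\hat y^s=y^s_{j_0}+\sum_{j=j_0+1}^{j_1}\frac1{T_j}\sum_{l=1}^{T_j}K'_j(\cdot,z_{jl})\,(y^s-y^s_{j-1})(z_{jl}).\tag{5}$$

If $N$ is below a fixed constant we take $\hat y^s=0$. The design consists of a grid together with small random clusters at finer scales, and it can be generated before any data are seen.

From the first $n_0=\lceil\sqrt n\rceil$ observations we compute a pilot $\zeta^\circ$. For $\beta>0$ it is (4) with $M_j\asymp n_0^{1/2}$, truncated to $[-1,1]$. For $\beta=0$ it is zero. With $\{\varphi_l\}$ an orthonormal basis of the span of $\hat y^s,f_1,\dots,f_m$, the predictor is

$$\hat\zeta^{L_2}=\sum_l\varphi_l\Big[\langle\varphi_l,\zeta^\circ\rangle+\frac1{n-n_0}\sum_{i>n_0}\varphi_l(x_i)\{y_i^p-\zeta^\circ(x_i)\}\Big].\tag{6}$$

This is an $L_2$ projection as in [3], with the usual one-step correction [17].

### 3.2. A method for all budgets and designs

Now let $q\ge0$. We first define the target rate. Let $\mathcal T_n$ be the set of triples $(a,\varepsilon,M)$ with $0<\varepsilon\le a$, $M\ge1$ and

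$$\varepsilon\le M^{-\alpha/d},\qquad a\le M^{-\beta/d},\qquad na^3\le\varepsilon M,\qquad a\varepsilon\ge1/n.\tag{7}$$

A triple describes $M$ local features that have height $\varepsilon$ in the code and height $a$ in the true process. The code gains about $a\varepsilon$ in MSPE by containing them. The third inequality says that the physical data alone cannot gain more. The numbers of runs needed to recover this gain turn out to be

$$\kappa_{\rm det}=\varepsilon^{-(d+q)/\alpha},\qquad\kappa_{\rm one}=\varepsilon^{-q/\alpha}\frac{\varepsilon M}a,\qquad\kappa_{\rm seq}=\frac{\varepsilon M}a+\varepsilon^{-q/\alpha}\frac{\min(M,n)}{na^2}.$$

For a design type $\bullet$ and real $N>0$, define

$$r_\bullet(n,N)=\max\Big[\frac1n,\ \sup\{a\varepsilon:(a,\varepsilon,M)\in\mathcal T_n,\ \kappa_\bullet\ge N\}\Big],\tag{8}$$

where the supremum of the empty set is zero.

Fix a large constant $C_0$ and put $r'=r_\bullet(n,N/(C_0\log n))\le1$. If $r'=1$, predict zero. Otherwise let $J\ge0$ be the largest integer such that $v:=\varepsilon_J^2>r'$. For $J\le j\le2J$ put

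$$a_j=v/\varepsilon_j,\qquad k(j)=\max\{k\le j:a_j\le2^{-k\beta}\},\qquad\mu_j=\min(M_{k(j)},n)/n.$$

Then $\varepsilon_j\le a_j\le1$ and $k(J)=J$. Call level $j$ *active* if $na_j^3\le\varepsilon_jM_{k(j)}$, and let $\mathcal A$ be the set of active levels $j>J$.

Split the physical data into three batches of size $\lfloor n/3\rfloor$, with estimates $Z_j^{(1)},Z_j^{(2)},Z_j^{(3)}$. Let $U_n$ be a grid in $U$ of mesh $n^{-1/\min(\alpha,1)}$. The method has five steps.

**Step 1 (pilot).** Let $k_0$ be the largest $k\le J$ with $M_k\le n2^{-2k\beta}$. Put

$$\tilde\zeta=Z^{(1)}_{k_0},\qquad\Delta=C_0(\log n)(M_{k_0}/n+v)^{1/2}.$$

Let $\mathcal B$ be the convex set of $p\in V_J$ for which the root mean square of $p-\tilde\zeta$ is at most $\Delta$ on every cell of level $J$.

**Step 2 (candidates).** Put $g_{u,j}=\theta_0y^s_j(\cdot,\tau)+\sum_l\theta_lP_jf_l$. Let $p_u$ be the $L_2$ projection of $g_{u,J}$ onto $\mathcal B$, which is computed cell by cell. Define

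$$D_{u,J}=p_u-\tilde\zeta,\qquad D_{u,j}=g_{u,j}-g_{u,j-1}\quad(j>J).$$

Let $b_u=p_u$ if level $J$ is active, and $b_u=\tilde\zeta$ otherwise. The candidates are

$$c_u=b_u+\sum_{j\in\mathcal A}D_{u,j}.$$

These functions are evaluated only where Steps 3 and 4 need them.

**Step 3 (screening).** For each active $j\ge J$, let $w_j=\Delta+|Z^{(2)}_{k(j)}-\tilde\zeta|$. Draw $\lceil\mu_j/a_j^2\rceil$ independent points from the density $w_j/\|w_j\|_1$. Let $\hat I_j(h)$ be the average of $h\|w_j\|_1/w_j$ over these points, which is unbiased for $\int h$. Set $\hat I_J=0$ if level $J$ is inactive. Define

$$\hat L(u)=\hat I_J\big(b_u^2-2b_uZ_J^{(2)}\big)+2\sum_{j\in\mathcal A}\hat I_j\big(D_{u,j}(b_u-Z^{(2)}_{k(j)})\big),\qquad\hat d(u,u')=\hat I_J\big((b_u-b_{u'})^2\big).$$

Choose $(\hat u,\hat u')\in U_n^2$ to minimize

$$\hat Q(u,u')=\hat L(u)+\hat L(u')-\hat d(u,u')/4.$$

Let $\bar c,\bar b,\bar D_j$ be the averages of $c_u,b_u,D_{u,j}$ over $u=\hat u$ and $u=\hat u'$.

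**Step 4 (emulation).** Compute $\bar b$ exactly. For $j\in\mathcal A$, let $\Pi_j$ denote both the orthogonal projection onto $V_{k(j)}+\operatorname{span}\{\bar b\}$ and its kernel. Draw $N_j=\lceil\varepsilon_jM_{k(j)}/a_j\rceil$ new independent uniform points $z_{jl}$, and put

$$\tilde c=\bar b+\sum_{j\in\mathcal A}\frac1{N_j}\sum_{l=1}^{N_j}\Pi_j(\cdot,z_{jl})\bar D_j(z_{jl}).$$

**Step 5 (correction).** With $P_{-1}=0$, define

$$\eta_k=\min\{1,(nv/M_k)^{1/2}\},\qquad S=\sum_{k=0}^{2J}\eta_k(P_k-P_{k-1}).$$

The predictor $\hat\zeta$ is $\tilde c+S(Z^{(3)}_{2J}-\tilde c)$, truncated to $[-1,1]$.

Step 5 is a heavily shrunken estimate of the remaining discrepancy. If the discrepancy is correlated with a part of the code that was not resolved, this step recovers enough of it to offset the loss.

## 4. Asymptotic results

For $\alpha>0$, let $\mathcal H^\alpha$ be the set of functions on the relevant unit cube with the following two properties. The partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by one. Those of the highest order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one. Let $\mathcal H^0$ be the set of measurable functions bounded by one. We use two conditions.

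**(H1)** $y^s,f_1,\dots,f_m\in\mathcal H^\alpha$ for some $\alpha>0$.

**(H2)** $\zeta\in\mathcal H^\beta$ for some $0\le\beta\le\alpha$.

For $\beta=0$ the true process is an arbitrary bounded function. We assume neither a small discrepancy nor a unique best parameter.

All suprema below are over pairs $(\zeta,y^s)$ satisfying (H1) and (H2). The constants $c,C>0$ depend only on $d,q,m,B,\alpha,\beta,\sigma$. We take $n\ge3$ and $N\ge2$.

**Theorem 4.1.** *For each design type $\bullet$, Steps 1–5 can be carried out with a design of that type having at most $N$ runs, and*

$$\sup\mathrm E\max\{\mathcal E(\hat\zeta),0\}\le C(\log n)^C\,r_\bullet(n,N).$$

*The deterministic design can be fixed in advance, and the sequential design needs only two stages.*

**Theorem 4.2.** *For every design of type $\bullet$ with at most $N$ runs and every predictor $\hat\zeta$,*

$$\sup\mathrm P\{\mathcal E(\hat\zeta)\ge c\,r_\bullet(n,N)/\ell_n\}\ge1/4.$$

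*Here $\ell_n=(\log n)^C$ for sequential designs with $q\ge1$, and $\ell_n=1$ in all other cases. If $q=0$, then also $\sup\mathrm E\,\mathcal E(\hat\zeta)\ge c\,r_\bullet(n,N)$.*

Thus, up to logarithmic factors, (8) is the minimax rate both in probability and for the mean of the positive part of $\mathcal E$. The simpler predictor (6) has the following guarantee.

**Theorem 4.3.** *Let $q=0$. The surrogate (5) uses at most $N$ runs, and*

$$\sup\mathrm E\,\mathcal E(\hat\zeta^{L_2})\le\frac{(m+1)\{\sigma_*^2+o(1)\}}n+C\rho_N,$$

*where $\sigma_*^2=\sigma^2$ if $\beta>0$ and $\sigma_*^2=\sigma^2+1$ if $\beta=0$. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $N$.*

If $\beta>0$ and $n\rho_N\to0$, this bound reduces to the classical risk of a correct linear model with $m+1$ known regressors.

We now determine the budget needed for the parametric rate. Consider the polygon

$$\mathcal P=\{(s,t):s\ge1/2,\ t\ge4s-2,\ \alpha t\le ds,\ \beta t\le d(1-s)\}.$$

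Let $\gamma_{\rm det},\gamma_{\rm one},\gamma_{\rm seq}$ be the respective maxima over $\mathcal P$ of

$$\frac{(d+q)s}\alpha,\qquad1-2s+t+\frac{qs}\alpha,\qquad1-2s+\max\Big\{t,\ \min(t,1)+\frac{qs}\alpha\Big\}.\tag{9}$$

**Corollary 4.4.**

*(i) Let $N=\lceil n^\gamma\rceil$ with $\gamma>0$. The minimax value of $\mathrm E\max(\mathcal E,0)$ for designs of type $\bullet$ is $n^{-1+o(1)}$ if and only if $\gamma\ge\gamma_\bullet$.*

*(ii) We have $\gamma_{\rm seq}\le\gamma_{\rm one}<\gamma_{\rm det}=\bar s(d+q)/\alpha$, where*

$$\bar s=\min\Big\{\frac{d+2\beta}{d+4\beta},\ \frac{2\alpha}{4\alpha-d}\Big\}>\frac12$$

*and the second entry is omitted if $4\alpha\le d$.*

*(iii) If $q=0$, then*

$$\gamma_{\rm one}=\gamma_{\rm seq}=\gamma_*:=\max\Big\{\frac d{2\alpha},\ \frac{d-\alpha+\beta}{\alpha+\beta}\Big\}.$$

*If also $\alpha\ne d/2$, then some design and predictor achieve $\sup\mathrm E\,\mathcal E=O(1/n)$ if and only if $\liminf N/n^{\gamma_*}>0$. In that case (6) does so.*

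## 5. Examples

### 5.1. Example 1: the setting of Section 2.3

Let $q=0$ and $\beta=\alpha$, in any dimension. The costs are non-decreasing in $M$, so we may take $M=a^{-d/\alpha}$. With $v=a\varepsilon\ge1/n$, the constraints (7) become

$$v^{1/2}\le a\le(v/n)^{\alpha/(4\alpha+d)}.$$

The randomized cost is largest at the left endpoint and the deterministic cost at the right. Therefore

$$r_{\rm one}\asymp r_{\rm seq}\asymp\frac1n+\min\big\{n^{-\frac{2\alpha}{2\alpha+d}},\ N^{-\frac{2\alpha}d}\big\},$$

$$r_{\rm det}\asymp\frac1n+\min\big\{n^{-\frac{2\alpha}{2\alpha+d}},\ N^{-\frac{\alpha(4\alpha+d)}{d(3\alpha+d)}}\,n^{-\frac\alpha{3\alpha+d}}\big\}.$$

At the budget $N\asymp n^{d/(2\alpha)}$ suggested by (3), the randomized rate is $1/n$. With a deterministic design, no predictor improves on $n^{-(6\alpha+d)/(6\alpha+2d)}$.

### 5.2. Example 2: an arbitrary true process

Let $\beta=0$ and $\alpha\le d/2$. The maxima in (9) are attained with $t=ds/\alpha$ and $s\in\{1/2,1\}$. Table 1 gives the resulting exponents.

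**Table 1.** Exponent of $n$ in the number of runs needed for the parametric rate.

| Design | General exponent | $d=4,\ \alpha=2,\ q=0$ | $d=4,\ \alpha=2,\ q=2$ |
|---|---|---|---|
| Deterministic | $(d+q)/\alpha$ | 2 | 3 |
| One-stage | $(d+q)/\alpha-1$ | 1 | 2 |
| Sequential | $\max\{d/\alpha-1,\ 1+q/(2\alpha),\ q/\alpha\}$ | 1 | 3/2 |

Here randomization saves a factor of order $n$ in the number of runs, up to logarithms.

## 6. Concluding remarks

We have determined how well an expensive and imperfect computer model can be used for prediction under (H1) and (H2). A surrogate that is rate-optimal for reproducing the code can be far from optimal for predicting the physical process. What matters in addition is its bias under the randomization of the design.

The rate (8) does not depend on the fixed number $m$ of adjustment terms, but it does depend on the number $q$ of calibration parameters. This gives a quantitative form to the concern about dimensionality at the end of [3].

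Several questions remain. The methods use $\alpha$, $\beta$ and, in Step 1, an upper bound on $\sigma$. We have not optimized the logarithmic factors. Step 3 is an exhaustive search, intended to establish attainability, and we have not studied numerical performance. Finally, the lower bounds concern uniform physical inputs, and choosing these inputs adaptively may change the rates.

## Appendix 1. Piecewise polynomials and concentration

The spaces $V_j$ are nested. Rescaled Legendre polynomials form an orthonormal basis of $V_j$, with a fixed number of functions on each cell, each bounded by $CM_j^{1/2}$. It follows that:

* $|K_j|\le CM_j$, and $K_j(x,z)=0$ unless $x$ and $z$ share a cell;
* $\|P_jh\|_\infty\le C\|h\|_\infty$;
* on each cell, the supremum norm of an element of $V_j$ is at most $C$ times its root mean square.

Projection and interpolation are bounded in the supremum norm and reproduce Taylor polynomials. Hence

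$$\|\zeta-P_j\zeta\|_\infty\le C2^{-j\beta},\qquad\|y^s-y_j^s\|_\infty+\|g_u-g_{u,j}\|_\infty+\|g_u-P_jg_u\|_\infty\le C\varepsilon_j.$$

One value $y^s_j(x,\tau)$ requires at most $C$ runs, and these runs determine $y_j^s$ on the whole cube containing $(x,\tau)$. For one $x$ and all $\tau$, at most $C2^{jq}=C\varepsilon_j^{-q/\alpha}$ runs are required.

We use Bernstein's inequality in the following form [18, Theorem 2.10]. Suppose $\mathrm E|W|^k\le k!\,s^2b^{k-2}/2$ for all $k\ge2$. Then the mean of $T$ independent copies of $W$ is within $s(2z/T)^{1/2}+bz/T$ of $\mathrm EW$ with probability at least $1-2e^{-z}$.

We take $z$ to be a large multiple of $\log n$. Polynomially many such bounds then hold together with probability at least $1-C/n$, which we call *high probability*.

The responses have uniformly sub-Gaussian conditional distributions. So, for a batch of size $|I|\asymp n$ and a fixed bounded $h$, with high probability

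$$\Big||I|^{-1}\sum_{i\in I}h(x_i)y_i^p-\langle h,\zeta\rangle\Big|\le C(\log n)\big(\|h\|n^{-1/2}+\|h\|_\infty n^{-1}\big).\tag{A1}$$

The same bound holds for the deviation of the average of $h(x_i)|y_i^p|$ from its mean. Apply (A1) to the basis functions, and use $\|Z_j\|_1\le C|I|^{-1}\sum_{i\in I}|y_i^p|$ when $M_j>n$. With high probability,

$$\begin{aligned}\|Z_j-P_j\zeta\|_\infty&\le C(\log n)(M_j/n)^{1/2}&&\text{if }M_j\le n,\\ \|Z_j-P_j\zeta\|_1&\le C(\log n)\min(1,M_j/n)^{1/2}&&\text{for all }j.\end{aligned}\tag{A2}$$

## Appendix 2. Technical proofs

We begin with two properties of (7) and (8). First, every triple in $\mathcal T_n$ satisfies

$$1\le na^2\le\frac{\varepsilon M}a\le M,\qquad1\le\frac{\min(M,n)}{na^2}\le\frac{\varepsilon M}a.\tag{A3}$$

Second, for $w\ge1$ consider the map

$$(a,\varepsilon,M)\mapsto(aw^{-\alpha/d},\ \varepsilon w^{-\alpha/d},\ Mw).\tag{A4}$$

It preserves every constraint defining $\mathcal T_n$, except possibly $a\varepsilon\ge1/n$. It multiplies each cost by at least $w^{\min(1,2\alpha/d)}$.

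Given $\lambda\ge1$, choose $w$ so that this factor equals $\lambda$, and apply (A4) to a triple of cost at least $N/\lambda$. The image either has product $a\varepsilon$ below $1/n$, or lies in $\mathcal T_n$ and has cost at least $N$. In both cases its product is at most $r_\bullet(n,N)$. Thus

$$r_\bullet(n,N/\lambda)\le\lambda^Cr_\bullet(n,N)\qquad(\lambda\ge1).\tag{A5}$$

### A. Proof of Theorem 4.1

Write $X\lesssim Y$ for $X\le C(\log n)^CY$. If $r'=1$, the zero predictor has $\mathcal E\le1$, and (A5) gives the result. Otherwise $1/n<v\le2^{2\alpha}r'\lesssim r_\bullet(n,N)$ and $J\le C\log n$. It suffices to count the runs and to prove $\mathrm E\max(\mathcal E,0)\lesssim v$.

Whenever a level $j$ is under discussion, $k$ denotes $k(j)$. Put $|h|_S^2=\langle h,Sh\rangle$. Since the $\eta_i$ are non-increasing,

$$\eta_i\|P_ih\|^2\le|h|_S^2\le\|h\|^2\qquad(0\le i\le2J).\tag{A6}$$

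**(a) Elementary relations.** We have $D_{u,j}\in V_j$, $\|D_{u,J}\|_\infty\le C\Delta$, and $\|D_{u,j}\|_\infty\le C\varepsilon_j$ for $j>J$. Hence $\|c_u-b_u\|_\infty\le C\sqrt v$ and $\|c_u-\tilde\zeta\|_\infty\le C\Delta\lesssim1$.

If $k<j$, the maximality of $k$ gives $2^{-(k+1)\beta}<a_j$. Therefore

$$\text{either }k=j,\quad\text{or}\quad\|\zeta-P_k\zeta\|+\|g_u-P_kg_u\|\le Ca_j=Cv/\varepsilon_j.\tag{A7}$$

If $j$ is active, then $(a_j,\varepsilon_j,M_k)\in\mathcal T_n$, and

$$v\le a_j^2\le\mu_j,\qquad M_k\ge nv,\qquad k\ge k_0,\qquad\Delta^2\lesssim\mu_j.\tag{A8}$$

The first two relations follow from (A3). The third is clear if $k=j$. If $k<j$, then $M_{k+1}>na_j^2>n2^{-2(k+1)\beta}$, so $k+1>k_0$. The fourth follows from the others and $M_{k_0}\le n$.

If $j$ is inactive, then $nv/M_k>\varepsilon_j^4/v^2$. For $j=J$ this says $M_J<nv$, so that $\Delta\lesssim\sqrt v=\varepsilon_J$. Consequently

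$$\|D_{u,j}\|\lesssim\varepsilon_j,\qquad\eta_k\ge\varepsilon_j^2/v\qquad\text{for every inactive }j.\tag{A9}$$

**(b) The number of runs.** The triple of an active level has product $v>r'$. Its cost $\kappa_\bullet$ is therefore less than $N/(C_0\log n)$. By (A3), rounding the sample sizes up at most doubles them.

At an active level, Step 3 needs at most $C\varepsilon_j^{-q/\alpha}\mu_j/a_j^2$ runs, and their inputs do not depend on computer outputs. Once $\hat u,\hat u'$ are known, Step 4 needs at most $C\varepsilon_jM_k/a_j$ runs. For $j=J$ this is the cost $CM_J$ of computing $\bar b$. So two stages suffice, with at most $C\kappa_{\rm seq}$ runs per level.

For a one-stage design, draw the points of Step 4 in advance and make its runs for all $\tau$. By (A3), the two steps then need at most $C\kappa_{\rm one}$ runs per level.

For a deterministic design, run the code at all interpolation nodes of all levels up to the largest active level $j$. This takes at most $C2^{j(d+q)}=C\kappa_{\rm det}$ runs and supplies every value the method can request.

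There are at most $J+1$ active levels. In each case the total is therefore at most $N$ when $C_0$ is large.

**(c) The best candidate.** If $k_0<J$, the maximality of $k_0$ gives $2^{-k_0\beta}\le C(M_{k_0}/n)^{1/2}$. Together with (A2), this shows that for large $C_0$, with high probability,

$$\|\tilde\zeta-P_J\zeta\|_\infty\le\Delta/2.\tag{A10}$$

We work on this event. Let $u^*$ minimize $\|g_u-\zeta\|$ over $U_n$, and put $\delta=\zeta-g_{u^*}$. Then $\|\delta\|^2$ exceeds the benchmark in (2) by at most $C/n$. Define $L(u)=\|c_u-\zeta\|^2$ and

$$\phi=g_{u^*,J}-p_{u^*},\qquad\varrho=g_{u^*}-g_{u^*,2J}+\sum_{j\text{ inactive}}D_{u^*,j}.$$

Then $\zeta-c_{u^*}=\delta+\phi+\varrho$, and $\|\varrho\|\lesssim\sqrt v$ by (A9).

By (A10) and $\|g_{u^*}-g_{u^*,J}\|_\infty\le C\sqrt v$, the function $z=P_J(\delta+g_{u^*,J})$ belongs to $\mathcal B$. Projection onto a convex set gives $\|z-p_{u^*}\|^2\le\|z-g_{u^*,J}\|^2-\|\phi\|^2$. Adding $\|\delta-P_J\delta\|^2$ to both sides, we get

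$$\|\delta+\phi\|^2\le\|\delta\|^2-\|\phi\|^2.$$

For inactive $j$, (A6) and (A9) give $|\langle D_{u^*,j},P_k\delta\rangle|\lesssim\sqrt v\,|\delta|_S$, while (A7) gives $|\langle D_{u^*,j},\delta-P_k\delta\rangle|\lesssim v$. Also $\|g_{u^*}-g_{u^*,2J}\|\le Cv$. Expanding $\|\delta+\phi+\varrho\|^2$ yields

$$L(u^*)-\|\delta\|^2+\|\phi\|^2\lesssim v+\sqrt v\,(|\delta|_S+\|\phi\|).\tag{A11}$$

**(d) Accuracy of the screening.** Put $R=\zeta-\bar c$, and note that $\|R\|\lesssim1$. We show that with high probability, for all $u,u'\in U_n$,

$$|\hat L(u)-\hat L(u')-L(u)+L(u')|+\big|\hat d(u,u')-\|c_u-c_{u'}\|^2\big|\lesssim v+\sqrt v\,(\|c_u-c_{u'}\|+|R|_S).\tag{A12}$$

Condition on the first batch, which fixes all candidates, and write $Z_k$ for $Z_k^{(2)}$. We apply (A1) and (A2) to the second batch. We then apply Bernstein's inequality to the screening points, conditionally on both batches. The starting point is

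$$L(u)=\|b_u-\zeta\|^2+2\sum_{j\in\mathcal A}\langle D_{u,j},b_u-\zeta\rangle+O(v).$$

*Levels $j\in\mathcal A$.* By (A1) and (A7),

$$|\langle D_{u,j},Z_k-\zeta\rangle|\le|\langle P_kD_{u,j},Z_k-\zeta\rangle|+|\langle D_{u,j},\zeta-P_k\zeta\rangle|\lesssim\varepsilon_jn^{-1/2}+v\lesssim v.$$

Since $|b_u-Z_k|\le Cw_j$, the summands of $\hat I_j$ are bounded by $C\varepsilon_j\|w_j\|_1$. There are at least $\mu_j/a_j^2$ of them, so the sampling error is $\lesssim v\|w_j\|_1\mu_j^{-1/2}$.

Because $k\ge k_0$, we have

$$Z_k-\tilde\zeta=(Z_k-P_k\zeta)+P_kR+P_k(\bar c-\tilde\zeta).$$

By (A2) and (A8), $\|w_j\|_1\lesssim\mu_j^{1/2}+\|P_kR\|$. If $M_k>n$, then $\mu_j=1$ and the sampling error is $\lesssim v$. If $M_k\le n$, then $(v/\mu_j)^{1/2}=\eta_k\le\eta_k^{1/2}$, and by (A6) the error is $\lesssim v+\sqrt v\,|R|_S$.

*Level $J$.* Put $h=b_u-b_{u'}\in V_J$. Its norm is within $C\sqrt v$ of $\|c_u-c_{u'}\|$. If level $J$ is inactive, then $h=0$ and nothing remains to be proved. Suppose it is active.

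The relevant integrands are $h(b_u+b_{u'}-2Z_J)$ and $h^2$. The integral of the first differs from $\|b_u-\zeta\|^2-\|b_{u'}-\zeta\|^2$ by $2\langle h,Z_J-\zeta\rangle$, which is $\lesssim\sqrt v\|h\|+v$ in absolute value by (A1).

Both integrands are bounded by $C|h|w_J$. By (A2), (A8) and (A10), $\|h\|_\infty+\|w_J\|_1\lesssim\mu_J^{1/2}$. The summands of $\hat I_J$ are therefore $\lesssim\mu_J$ in absolute value, and their second moments are at most

$$C\|w_J\|_1\int h^2w_J\lesssim\mu_J(\|h\|^2+v).\tag{A13}$$

To verify (A13) when $M_J\le n$, use $\|w_J\|_\infty\lesssim\mu_J^{1/2}$. When $M_J>n$, we have $\mu_J=1$ and $w_J\lesssim1+|Z_J|$. Let $h^\sharp$ be the cellwise supremum of $h^2$, so that $\int h^\sharp\le C\|h\|^2$ and $\|h^\sharp\|_\infty\lesssim1$. The bound on $K_J$ and the version of (A1) for $|y_i^p|$ then give

$$\int h^2|Z_J|\le\frac Cn\sum_{i\in\text{batch }2}h^\sharp(x_i)|y_i^p|\lesssim\|h\|^2+\frac1n,$$

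which proves (A13).

There are at least $\mu_J/v$ points at this level. Bernstein's inequality bounds both sampling errors by $\lesssim\sqrt v\|h\|+v$. This proves (A12).

**(e) The selected pair.** Put $X=\|\bar c-c_{u^*}\|$ and $Y=\|c_{\hat u}-c_{\hat u'}\|$, and let

$$Q(u,u')=L(u)+L(u')-\|c_u-c_{u'}\|^2/4.$$

The parallelogram identity gives

$$Q(\hat u,\hat u')-\tfrac12\{Q(\hat u,u^*)+Q(\hat u',u^*)\}=\|R\|^2-L(u^*)+\frac{X^2}4+\frac{Y^2}{16}.$$

With $\hat Q$ in place of $Q$, the left side is non-positive. By (A12), the right side is therefore $\lesssim v+\sqrt v(X+Y+|R|_S)$. Add (A11), and use $|\delta|_S\le|R|_S+X+\|\phi\|+\|\varrho\|$, to obtain

$$\|R\|^2-\|\delta\|^2+\frac{X^2}4+\frac{Y^2}{16}+\|\phi\|^2\lesssim v+\sqrt v\,(X+Y+\|\phi\|+|R|_S).$$

Young's inequality now shows that, with high probability,

$$\|R\|^2-\|\delta\|^2-\tfrac18|R|_S^2\lesssim v.\tag{A14}$$

**(f) Emulation and correction.** Condition on Steps 1–3, on the event where the preceding bounds hold. Then

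$$R':=\zeta-\mathrm E\tilde c=R+\varrho',\qquad\varrho'=\sum_{j\in\mathcal A}(I-\Pi_j)\bar D_j,\qquad\|\varrho'\|\le C\sqrt v.$$

The $j$th term of $\varrho'$ is orthogonal to $\bar b$ and to $P_k\zeta$, and it vanishes if $k=j$. By (A7) and $\|\bar c-\bar b\|\le C\sqrt v$, we get $|\langle\varrho',R\rangle|\lesssim v$. Hence (A14) implies

$$\|R'\|^2-\|\delta\|^2-\tfrac14|R'|_S^2\lesssim v.\tag{A15}$$

Before truncation, the error of the predictor is $-(I-S)R'+\Xi$, where

$$\Xi=(I-S)(\tilde c-\mathrm E\tilde c)+S(Z_{2J}^{(3)}-\zeta)$$

has mean zero. The levels of Step 4 and the third batch are independent, and $\Pi_j$ has rank at most $CM_k$. Thus

$$\mathrm E\|\Xi\|^2\le C\sum_{j\in\mathcal A}\frac{\varepsilon_j^2M_{k(j)}}{N_j}+\frac Cn\sum_{i=0}^{2J}\eta_i^2M_i\lesssim v.$$

Let $W=\langle(I-S)R',\Xi\rangle$. The third batch contributes at most $C\|SR'\|^2/n\le Cv|R'|_S^2$ to its variance. Since $S$ commutes with $P_k$, level $j$ contributes at most

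$$\frac{C\varepsilon_j^2}{N_j}\|\Pi_j(I-S)^2R'\|^2\le\frac{Cv}{M_k}\Big(\|P_kR'\|^2+\mathbf 1_{\{k<j\}}\|R'-P_kR'\|^2\Big).$$

Here we used $\Pi_j=P_k$ when $k=j$. We have $1/M_k\le\eta_k$, because $nv>1$. If $k<j$, then (A7), (A8) and $\tilde\zeta\in V_k$ give

$$\|R'-P_kR'\|^2\le C(a_j^2+\Delta^2)\lesssim\mu_j\le vM_k.$$

Therefore $\mathrm EW^2\lesssim vT$, where $T=|R'|_S^2+v$.

Finally, $\|(I-S)R'\|^2\le\|R'\|^2-|R'|_S^2$ and $2|W|\le T/2+2W^2/T$. Truncation cannot increase the loss, so

$$\|\hat\zeta-\zeta\|^2-\|\delta\|^2\le\Big(\|R'\|^2-\|\delta\|^2-\tfrac12|R'|_S^2\Big)+\frac v2+\frac{2W^2}T+\|\Xi\|^2.$$

By (A15), the positive part has conditional mean $\lesssim v$. The excluded event has probability at most $C/n$, and $\mathcal E\le4$ on it. ∎

### B. Proof of Theorem 4.2

**(a) The term $1/n$.** Take $y^s\equiv1$ and $\zeta\equiv\pm c/\sqrt n$. The benchmark is zero. For small $c$, the two data distributions are within $1/2$ in total variation. Under one of them, $\mathcal E\ge c^2/n$ with probability at least $1/4$. Since $\mathcal E\ge0$ here, the bound in mean follows too.

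This settles the case $r_\bullet=1/n$. Because $r_\bullet\le1$, it also settles every bounded range of $n$.

**(b) Hidden signs.** Fix $(a,\varepsilon,M)\in\mathcal T_n$. A *bump* on a cube is a rescaled copy of a fixed smooth function with values in $[0,1]$. It is supported in the interior, and it equals one on a concentric cube of relative volume $0.9$. For $q=0$, a bump in $\tau$ is the constant one.

For a large constant $A$, divide $\Omega$ into $H=\lceil(AM)^{1/d}\rceil^d$ equal cubes, with bumps $\psi_1,\dots,\psi_H$. For a sign vector $\omega$, write $\Psi_\omega=\sum_l\omega_l\psi_l$. Put $a'=c_0a$ and $\varepsilon'=c_0\varepsilon$, and let

$$\zeta=a'\Psi_\xi,\qquad\xi\text{ uniform on }\{-1,1\}^H.$$

By (7), $\zeta\in\mathcal H^\beta$ when $c_0\le1$ is small enough, depending on $A$. Each code below is $\varepsilon'$ times a function whose derivatives of order $i\le\lceil\alpha\rceil$ are bounded by $C_A\varepsilon^{-i/\alpha}$. It therefore lies in $\mathcal H^\alpha$ for small $c_0$.

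*Claim.* Suppose a predictor uses the physical data, side information independent of $\xi$ and those data, and at most $2\varepsilon M/a$ adaptively chosen coordinates of $\xi$. If $A$ is large, then $G=\|\zeta\|^2-\|\hat\zeta-\zeta\|^2$ satisfies

$$\mathrm P(G>a'\varepsilon'/4)\le1/8,\qquad\mathrm EG\le a'\varepsilon'/4.\tag{A16}$$

To prove this, note that given the physical data the $\xi_l$ are independent, with means

$$\xi_l^0=\tanh\Big(a'\sigma^{-2}\sum_i\psi_l(x_i)y_i^p\Big).\tag{A17}$$

Since $na^2\le H$, the sum in (A17) has second moment at most $Cn/H$. Hence $\mathrm E\sum_l(\xi_l^0)^2\le Cna^2$.

Adaptive inspection fixes the inspected coordinates and leaves the conditional law of the others unchanged. Let $\bar\xi$ be the final posterior mean and $|\cdot|$ the Euclidean norm. By (A3),

$$\mathrm E(|\bar\xi|+4)^2\le C\varepsilon M/a,$$

with $C$ independent of $A$ and $c_0$.

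Write the projection of $\hat\zeta$ onto the span of the bumps as $a'\sum_lz_l\psi_l$, and put $\nu=\|\psi_1\|^2\le1/(AM)$. Then $G\le a'^2\nu(2z\cdot\xi-|z|^2)$. The posterior mean of this bound is at most $a'^2\nu|\bar\xi|^2$.

By Chebyshev's inequality, $z\cdot(\xi-\bar\xi)\le4|z|$ with posterior probability at least $15/16$. On that event, $G\le a'^2\nu(|\bar\xi|+4)^2$. The last quantity has mean at most $Ca'\varepsilon'/A$. Markov's inequality gives (A16) for large $A$.

In each construction below we shall have

$$\min_u\|g_u-\zeta\|^2\le\|\zeta\|^2-a'\varepsilon'/2,\tag{A18}$$

so that $\mathcal E\ge a'\varepsilon'/2-G$.

**(c) Deterministic designs.** Suppose $\kappa_{\rm det}\ge N$, and consider the inputs chosen when all outputs are zero. Divide $[0,1]^{d+q}$ into cubes of side $1/\lceil10\varepsilon^{-1/\alpha}\rceil$. There are at least $10N$ of them. Hence, for some $\tau$-cube, at most one tenth of the cubes above it contain an input.

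Let $\chi$ be the bump on this $\tau$-cube. Let $b$ be the sum of the bumps on the $x$-cubes above it that contain no input. Take

$$y^s(x,\tau)=\varepsilon'\chi(\tau)b(x)\Psi_\xi(x).$$

All outputs are then zero, so they reveal nothing about $\xi$.

We have $\int b\Psi_\xi^2\ge0.81+0.9-1>1/2$. At the centre $\tau$ of the chosen cube,

$$\|y^s(\cdot,\tau)-\zeta\|^2=\int(a'-\varepsilon'b)^2\Psi_\xi^2\le\|\zeta\|^2-a'\varepsilon'\int b\Psi_\xi^2.$$

Thus (A18) holds. By (A16), $\mathcal E\ge a'\varepsilon'/4$ with probability at least $7/8$, and $\mathrm E\mathcal E\ge a'\varepsilon'/4$.

**(d) Randomized designs.** Divide $[0,1]^q$ into $K=\lceil\varepsilon^{-1/\alpha}\rceil^q$ equal cubes, with bumps $\chi_1,\dots,\chi_K$. Let the rows $\omega_1,\dots,\omega_K$ be independent uniform sign vectors, and let $k^*$ be an independent uniform index. Set

$$\xi=\omega_{k^*},\qquad y^s(x,\tau)=\varepsilon'\sum_k\chi_k(\tau)\Psi_{\omega_k}(x).$$

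The centre of cube $k^*$ gives (A18). The physical data are independent of $k^*$.

Each run depends on at most one entry $\omega_{kl}$, and we let it reveal that entry. Let $T^*$ be the number of distinct entries requested in row $k^*$. It suffices to show

$$\mathrm P(T^*>2\varepsilon M/a)\le1/4.\tag{A19}$$

Indeed, treat $k^*$ and the other rows as side information, and stop the method just before it exceeds this number of requests. The claim applies to the stopped method. For the original method, we then have $\mathcal E\ge a'\varepsilon'/4$ with probability at least $5/8$.

*The case $N\le2\varepsilon M/a$.* No stopping occurs, so both bounds in (A16) apply. By (A3), this case includes every triple with $\kappa_{\rm one}\ge N$ or $\kappa_{\rm seq}\ge N$ when $q=0$.

*One-stage designs.* Suppose $\kappa_{\rm one}\ge2N$. The inputs are independent of $k^*$, so $\mathrm ET^*\le N/K\le\varepsilon M/(2a)$. Markov's inequality gives (A19).

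*Sequential designs.* Suppose $\kappa_{\rm seq}\ge N\log^3n$ and $N>2\varepsilon M/a$. With $\mu=\min(M,n)/n$, we then have

$$K\mu/a^2\ge(N/2)\log^3n.$$

Since $n/H\le1/\mu$, the probability that some $x$-cube contains at least $i$ physical inputs is at most $H(n/H)^i/i!\le n\{e/(\mu i)\}^i$. With high probability, every cube therefore contains at most $C(\log n)/\mu$ inputs.

At most $n$ cubes are occupied, and $a^2\le\mu$ by (A3). Gaussian tail bounds in (A17) now give, with high probability,

$$\max_l(\xi_l^0)^2\le Ca^2(\log n)^2/\mu.\tag{A20}$$

Condition on physical data satisfying (A20) and on the random numbers of the method. For a small $c_1\le1$, put

$$T=\lfloor c_1\mu/(a^2\log^2n)\rfloor\le\varepsilon M/a.$$

Let $\mathrm P_k$ be the law of the rows given $k^*=k$. Under $\mathrm P_k$ all entries are independent, those of row $k$ have means $\xi_l^0$, and the others have mean zero. Let $\mathrm P_0$ be the law under which all entries are independent with mean zero.

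Let $E_k$ be the event that more than $T$ distinct entries of row $k$ are requested. It is determined by the answers received before the $(T+1)$th such request. A sign with mean $\xi_l^0$ has Kullback–Leibler divergence at most $(\xi_l^0)^2$ from a fair sign. By the chain rule and (A20), the divergence between the laws of these answers under $\mathrm P_k$ and $\mathrm P_0$ is at most $Cc_1$. Pinsker's inequality gives

$$\mathrm P_k(E_k)\le\mathrm P_0(E_k)+(Cc_1)^{1/2}.$$

Since $\sum_k\mathrm P_0(E_k)\le N/(T+1)$, averaging over $k$ and removing the conditioning yields

$$\mathrm P(T^*>T)\le\frac Cn+(Cc_1)^{1/2}+\frac2{c_1\log n}.$$

This proves (A19) for small $c_1$ and large $n$.

**(e) Conclusion.** In each case, choose a triple that attains at least half of the supremum in (8), at the budget $N$, $2N$ or $N\log^3n$ required above. If there is no such triple, use part (a). Apply (A5) to return to the budget $N$. Finally, a lower bound averaged over the prior is also a lower bound for the supremum over $(\zeta,y^s)$. ∎

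### C. Proof of Theorem 4.3

The design has at most $C(M_{j_0}+c_*N+j_1)$ runs, and $j_1\le C\log N$. This is at most $N$ when $c_*$ is small and $N$ exceeds a fixed constant. For smaller $N$, the bound (A21) below holds trivially with a larger $C$.

Since $y^s_{j-1}\in V_{j-1}$, the term with $j>j_0+1$ in (5) has mean $(P_j-P_{j-1})y^s$. The term with $j=j_0+1$ has mean $P_{j_0+1}y^s-y^s_{j_0}$. Hence $\mathrm E\hat y^s=P_{j_1}y^s$. By independence,

$$\mathrm E\|\hat y^s-P_{j_1}y^s\|^2\le C\sum_j\frac{\varepsilon_j^2M_j}{T_j}\le\frac CN\Big(\sum_{j=j_0+1}^{j_1}2^{j(d/2-\alpha)}\Big)^2\le C\rho_N.$$

The last step uses $2^{j_0d}\asymp N$ if $\alpha>d/2$, and $j_1\le C\log N$ if $\alpha=d/2$. If $\alpha<d/2$, it uses $2^{j_1}\le CN^{1/(d-\alpha+\beta)}$.

Let $\theta^*$ attain the benchmark, with discrepancy $\delta=\zeta-g_{\theta^*}$. By orthogonality,

$$|\langle\delta,y^s-P_{j_1}y^s\rangle|\le\|\delta-P_{j_1}\delta\|\,\|y^s-P_{j_1}y^s\|\le C2^{-j_1(\alpha+\beta)}\le C\rho_N.$$

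Also $\|y^s-P_{j_1}y^s\|^2\le C\rho_N$. Therefore

$$\mathrm E\Big\|\zeta-\theta_0^*\hat y^s-\sum_l\theta_l^*f_l\Big\|^2\le\|\delta\|^2+C\rho_N.\tag{A21}$$

Given $\hat y^s$ and $\zeta^\circ$, each coefficient in (6) is unbiased for $\langle\varphi_l,\zeta\rangle$. Its variance is at most $(\sigma^2+\|\zeta^\circ-\zeta\|_\infty^2)/(n-n_0)$. By Pythagoras' theorem and (A21),

$$\mathrm E\,\mathcal E(\hat\zeta^{L_2})\le\frac{(m+1)(\sigma^2+\mathrm E\|\zeta^\circ-\zeta\|_\infty^2)}{n-n_0}+C\rho_N.$$

For $\beta=0$, the expectation on the right is at most one. For $\beta>0$, it tends to zero uniformly, by (A2) with $n_0$ in place of $n$. ∎

### D. Proof of Corollary 4.4

(i) The triples in $\mathcal T_n$ with $a\varepsilon=1/n$ are exactly $(n^{s-1},n^{-s},n^t)$ with $(s,t)\in\mathcal P$. Within a factor two, their costs are $n$ raised to the powers (9).

Suppose $\gamma\ge\gamma_\bullet$, and take a triple of cost at least $N$. Apply (A4) with $w=(na\varepsilon)^{d/(2\alpha)}$. The image has product $1/n$, so

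$$w^{\min(1,2\alpha/d)}N\le2n^{\gamma_\bullet}.$$

Thus $w\le C$ and $r_\bullet\le C/n$.

Suppose $\gamma<\gamma_\bullet$. In the coordinates $(\log_na,\log_n\varepsilon,\log_nM)$, the set $\mathcal T_n$ is convex and does not depend on $n$. It contains the triple with $M=n^{d/(2\alpha+d)}$ and $a=\varepsilon=M^{-\alpha/d}$, whose product exceeds $1/n$ by a power of $n$. Move slightly from a maximizer of (9) towards this triple. By continuity the cost exponent stays above $\gamma$, so $r_\bullet\ge n^{-1+\eta}$ for some $\eta>0$ and all large $n$.

Theorems 4.1 and 4.2 now give (i).

(ii) Putting $t=4s-2$ shows that the largest $s$ on $\mathcal P$ is $\bar s$. This gives $\gamma_{\rm det}$.

Since $\alpha t\le ds$, the second function in (9) is at most $(d+q)s/\alpha-(2s-1)$. This is strictly below $\gamma_{\rm det}$ when $s>1/2$. It is also strictly below when $s=1/2$, because $\bar s>1/2$. By compactness, $\gamma_{\rm one}<\gamma_{\rm det}$. The third function in (9) never exceeds the second.

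(iii) For $q=0$, both randomized exponents equal the maximum of $1-2s+t$. If $\alpha\ge d/2$, it is attained at $(1/2,\,d/(2\alpha))$. If $\alpha<d/2$, it is attained at $(\alpha/(\alpha+\beta),\,d/(\alpha+\beta))$. This gives $\gamma_*$.

For $\alpha\ne d/2$ we have $\rho_N=N^{-1/\gamma_*}$, so Theorem 4.3 proves sufficiency.

For necessity, suppose $N/n^{\gamma_*}\to0$ along a subsequence. Fix $\lambda\ge1$ and put $v=\lambda/n$.

* If $\alpha>d/2$, take $a=\varepsilon=\sqrt v$ and $M=v^{-d/(2\alpha)}$. The third constraint in (7) reads $\lambda\le M$.
* If $\alpha<d/2$, take $M=v^{-d/(\alpha+\beta)}$, $\varepsilon=M^{-\alpha/d}$ and $a=M^{-\beta/d}$. The third constraint reads $\lambda\le M^{1-2(\alpha-\beta)/d}$.

In both cases the triple lies in $\mathcal T_n$ for large $n$, and $\varepsilon M/a=(n/\lambda)^{\gamma_*}\ge N$ eventually along the subsequence. By Theorem 4.2, every method then has $\sup\mathrm E\,\mathcal E\ge c\lambda/n$. Since $\lambda$ is arbitrary, the rate $O(1/n)$ is unattainable. ∎
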